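# Compact robust counterparts for arbitrary independent coefficients at exponentially small risk

Claude

*Autonomous unpublished manuscript*

**Abstract.** The multi-band model of Büsing and D'Andreagiovanni was designed to bring arbitrary distributions into Robust Optimization without giving up compact linear counterparts. This leaves open whether a compact counterpart can follow the true violation probability, whatever the distributions are. We show that it can when the coefficients of a constraint are independent and their distributions are known. For $n$ coefficients and a risk level $\delta\le 1/2$, we construct an uncertainty set whose robust counterpart is a Linear Program of size $O(n^5\log^4(n/\delta))$. It accepts only solutions violated with probability at most $\delta$. It accepts all solutions violated with probability at most $\delta/\kappa$, where $\kappa=O(n\log^{12}(n/\delta))$. The construction is deterministic, needs no assumption on moments or tails, and uses no tolerance on the right-hand side. No convex approximation can guarantee $\kappa\le n/2$, so the factor is optimal up to a power of $\log(n/\delta)$. We also show that multi-band sets and the CVaR and Bernstein approximations cannot guarantee any factor polynomial in $n$ and $\log(1/\delta)$.

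## 1 Introduction

The coefficients of a Linear Program (LP) are often known only through their distributions. One would then like each constraint to fail with probability at most $\delta$. Such *chance constraints* are in general nonconvex. Robust Optimization replaces them by the requirement that the constraint hold throughout an uncertainty set [2]. A good set should protect against violation, exclude few well-protected solutions, and give a small counterpart.

Bertsimas and Sim [3] obtained a compact linear counterpart from one deviation band per coefficient. Büsing and D'Andreagiovanni [6,7] introduced several bands in order to follow arbitrary histograms of past observations. They proved that the counterpart remains compact and that a worst case is found by a min-cost flow. They also compared protection and price of robustness experimentally. Their work raises the question of how faithfully any compact counterpart can represent arbitrary distributions.

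The known general methods give partial answers. The scenario approach [8] applies to every distribution, but uses on the order of $n/\delta$ samples, which is exponential in the encoding length of $\delta$. Smaller samples suffice for distributions with a concentration property, if the perturbations are amplified [13], and in an asymptotic sense for certain heavy-tailed problems [4]. The Bernstein approximation and the tighter conditional value-at-risk (CVaR) approximation [12] are safe, but may reject solutions whose risk is far below $\delta$. For a fixed solution and independent discrete coefficients, the violation probability can be approximated efficiently [10,11], but this gives no convex feasible set.

To our knowledge, no earlier convex approximation has both size and conservatism polynomial in $n$ and $\log(1/\delta)$ for all independent distributions. We construct one.

**Contributions and Outline.** For constraints with independent coefficients of known distributions, we provide:

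1. an uncertainty set defined by a flow with side constraints, and its compact LP counterpart (Section 2);
2. bounds on its price of robustness and on its protection, which differ in risk by a factor $O(n\log^{12}(n/\delta))$, first for histograms (Sections 3 and 4) and then for all distributions (Section 5);
3. lower bounds for general convex sets, for CVaR and for multi-band sets (Section 6).

The main result is Theorem 3. Carrying a likelihood ratio as a state, and discretizing it geometrically, is known from dynamic programming for CVaR [9,14]. Our network carries two ratios, one for the past and one for the future. This bounds the risk conditionally on every arc, and such conditional bounds force a mean to lie below a quantile (Lemma 1).

### 1.1 Model and Notation

We consider the problem
$$
\max\Big\{c'x:\ \sum_{j=1}^n a_{ij}x_j\le b_i\ \ (i=1,\dots,m),\ \ x\ge0\Big\}.\tag{LPP}
$$
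We treat one constraint at a time and drop the index $i$. The coefficients $a_1,\dots,a_n$ are independent real random variables. Throughout, $0<\delta\le1/2$ and $\ell=\lceil\log_2(n/\delta)\rceil$, and all implied constants are absolute. Let
$$
R(\delta)=\{(x,t)\in\mathbb R^n\times\mathbb R:\ P(a'x>t)\le\delta\}.
$$
A set $\mathcal C$ is a *$(\delta,\kappa)$-approximation* if
$$
R(\delta/\kappa)\subseteq\mathcal C\subseteq R(\delta).
$$
The second inclusion expresses protection, and the first bounds the price of robustness. We apply the same term to an uncertainty set $\mathcal U$ when it holds for $\mathcal C=\{(x,t):z'x\le t\ \ \forall z\in\mathcal U\}$. No sign restriction is placed on $x$ here.

In Sections 2–4 each coefficient is a *histogram* with at most $K$ bands: it takes distinct values $a_j^k$ with probabilities $p_j^k>0$. The *depth* of a band is
$$
\tau_j^k=\min\{P(a_j\ge a_j^k),\ P(a_j\le a_j^k)\}.
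$$
The *size* of an LP is its number of variables and constraints.

## 2 A Compact LP Counterpart Built on Flows

Fix $\rho\in(0,1)$. Put $q=1+1/n$, and let $\Lambda$ be the set of numbers $1,q^{-1},q^{-2},\dots$ that are at least $\rho$. Then $|\Lambda|\le1+(n+1)\ln(1/\rho)$.

The network has a source, a sink and two other kinds of vertices. There is a *link vertex* $(j,\alpha,\beta)$ for all $1\le j\le n-1$ and $\alpha,\beta\in\Lambda$. There is a *band vertex* $(j,k,\alpha,\beta)$ for every band $k$ of every coefficient $j$ and all $\alpha,\beta\in\Lambda$ such that
$$
\alpha\,\tau_j^k\,\beta\ge\rho.\tag{1}
$$
This band vertex receives an arc from each link vertex $(j-1,\alpha,\cdot)$, or from the source if $j=1$. It sends an arc to each link vertex $(j,\cdot,\beta)$, or to the sink if $j=n$.

Let $f\ge0$ be a flow of value one from source to sink, and let $f(v)$ be the flow through a vertex $v$. At every link vertex $v=(j,\alpha,\beta)$ we impose
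$$
\sum_{w=(j,k,\alpha',\beta)}\frac{f_{wv}}{\alpha'}\le p_j^k\,\frac{f(v)}{\alpha}\qquad\text{for each band $k$ of coefficient $j$},\tag{2}
$$
$$
\sum_{w=(j+1,k,\alpha,\beta')}\frac{f_{vw}}{\beta'}\le p_{j+1}^k\,\frac{f(v)}{\beta}\qquad\text{for each band $k$ of coefficient $j+1$}.\tag{3}
$$
The sums range over $\alpha'$ and $\beta'$, respectively. The uncertainty set $\mathcal U_\rho$ consists of the vectors $z$ obtained from such flows by
$$
z_j=\sum_{w=(j,k,\alpha,\beta)}a_j^k\,f(w).
$$

**Proposition 1.** *If $\mathcal U_\rho\ne\emptyset$, the robust constraint "$z'x\le t$ for all $z\in\mathcal U_\rho$" is equivalent to a linear system of size $O(n^4K\log^3(2/\rho))$. For rational data the system can be written down in polynomial time.*

*Proof.* Write the flow equations as $Bf=g$, constraints (2)–(3) as $Hf\le0$, and the projection as $z=Df$. There are at most $2nK|\Lambda|^3$ arcs and $O(nK|\Lambda|^2)$ rows. The numbers in $\Lambda$ have $O(|\Lambda|\log 2n)$ bits. The network is acyclic, so the feasible flows form a polytope. By strong duality, the robust constraint holds if and only if there are $y,y^+$ with
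$$
g'y\le t,\qquad B'y+H'y^+\ge D'x,\qquad y^+\ge0.\tag{RLP}
$$
∎

## 3 The Price of Robustness

A random variable that is rarely positive can still have a positive mean. We first show that this cannot happen for a sum along a Markov chain, provided that positivity remains unlikely after conditioning on any one transition. The proof combines Lévy's median inequality with a comparison of distribution functions in the style of [5].

**Lemma 1.** *Let $v_0,\dots,v_r$, $r\ge1$, be a finite-state Markov chain with law $Q$, not necessarily homogeneous. Let $Z=c_0+\sum_{i=1}^r c_i(v_{i-1},v_i)$, where $c_0$ is a constant. If*
$$
Q(Z>0\mid v_{i-1},v_i)\le\tfrac14\quad\text{almost surely, for every }i,
$$
*then $E_QZ\le0$.*

*Proof.* Abbreviate $c_h(v_{h-1},v_h)$ by $c_h$. Let $\mu_i(v)$ be a median of $\sum_{h>i}c_h$ given $v_i=v$, and put
$$
N_i=\sum_{h=0}^i c_h+\mu_i(v_i),\qquad N_*=\min_{0\le i\le r}N_i .
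$$
Then $N_r=Z$. Given $v_0,\dots,v_i$, each of the events $Z\ge N_i$ and $Z\le N_i$ has probability at least $1/2$. The hypothesis therefore gives
$$
Q(N_i>0\mid v_{i-1},v_i)\le\tfrac12\qquad(1\le i\le r).\tag{4}
$$
It also gives $N_0\le0$ almost surely, because $N_0$ depends only on $v_0$ and $Q(Z>0\mid v_0)\le1/4$.

Fix $u>0$. Stopping at the first $i$ with $N_i<-u$ shows that $Q(N_*<-u)\le2Q(Z<-u)$. Integrating over $u$, we get
$$
E(-N_*)\le2EZ^-.\tag{5}
$$

Now let $A_i$ be the event that $Z-N_{i-1}>u$ and $Z-N_h\le u$ for all $h\ge i$. The events $A_1,\dots,A_r$ partition $\{Z-N_*>u\}$. The event $A_i$ depends only on $v_{i-1},\dots,v_r$, whereas $N_i$ depends only on $v_0,\dots,v_i$. They are thus independent given $(v_{i-1},v_i)$, and (4) yields
$$
Q(A_i\cap\{N_i>0\})\le\tfrac12Q(A_i).
$$
If $Z>u$, then $Z-N_0>u$. Hence some $A_i$ occurs, and for this index $N_i\ge Z-u>0$. Summing over $i$ gives $Q(Z>u)\le\frac12Q(Z-N_*>u)$. We integrate and use (5):
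$$
EZ^+\le\tfrac12\big(EZ+2EZ^-\big)=\tfrac12\big(EZ^++EZ^-\big).
$$
Therefore $EZ^+\le EZ^-$. ∎

**Theorem 1.** *For independent histograms, if $P(a'x>t)\le\rho/4$, then $z'x\le t$ for every $z\in\mathcal U_\rho$.*

*Proof.* Let $f$ be a flow defining $z$. Walk from the source to the sink, choosing each outgoing arc with probability proportional to its flow. This is a Markov chain $Q$ that visits each vertex $v$ with probability $f(v)$. Read backwards, it chooses incoming arcs in proportion to their flows. If $k_1,\dots,k_n$ are the bands visited, then
$$
Z=\sum_j a_j^{k_j}x_j-t\qquad\text{has mean}\qquad z'x-t.
$$

We claim that, for every link vertex $v=(j,\alpha,\beta)$ with $f(v)>0$ and every band sequence,
$$
Q(k_1,\dots,k_j\mid v)\le\frac1\alpha\prod_{i\le j}p_i^{k_i},\qquad
Q(k_{j+1},\dots,k_n\mid v)\le\frac1\beta\prod_{i>j}p_i^{k_i}.\tag{6}
$$
For the first bound we use induction on $j$. Given a preceding band vertex $w=(j,k_j,\alpha',\beta)$, the first $j-1$ bands have probability at most $\prod_{i<j}p_i^{k_i}/\alpha'$. For $j=1$ this holds because $\alpha'\le1$. For $j>1$ it holds because every predecessor of $w$ has first label $\alpha'$. Multiply by $f_{wv}/f(v)$, sum over $w$, and apply (2). The second bound follows from (3) by the same induction, starting at the sink.

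Every arc has one band vertex $(j,k,\alpha,\beta)$ as an endpoint. Given an arc of positive flow, the bands before and after $j$ are independent. By (6), their probabilities are at most $1/\alpha$ and $1/\beta$ times their probabilities under $P$. Whatever the sign of $x_j$, we also have $P(a_jx_j\ge a_j^kx_j)\ge\tau_j^k$. Independence and (1) now give
$$
Q(Z>0\mid\text{arc})\le\frac1{\alpha\beta}\,P\Big(a_j^kx_j+\sum_{i\ne j}a_ix_i>t\Big)
\le\frac{P(a'x>t)}{\alpha\,\tau_j^k\,\beta}\le\frac14 .
$$
Lemma 1 yields $z'x-t\le0$. ∎

## 4 Protection

In this section we fix independent histograms, a vector $x$ and a number $T$ with
$$
P(a'x\ge T)\ge\delta .
$$
We must find $z\in\mathcal U_\rho$ with $z'x\ge T$, for $\rho$ not much smaller than $\delta/n$. We first lower the summands so that their excess over $T$ has few orders of magnitude. We then select one order of magnitude and follow the partial sums with few states. Finally, we discard the transitions that would violate (1).

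The first step uses colour coding [1], geometric rounding of tails as in [10,11], and a determinant argument due to Goemans (see [15]).

**Lemma 2.** *There are numbers $\varphi_j^k\le a_j^kx_j$ with the following properties. If $k_j$ is the random band of $a_j$ and $\tilde S=\sum_j\varphi_j^{k_j}$, then $P(\tilde S\ge T)\ge\delta/200$. Moreover, the positive values of $\tilde S-T$ meet only $O(\ell^5)$ of the intervals $[2^i,2^{i+1})$, $i\in\mathbb Z$.*

*Proof.* Put $X_j=a_jx_j$ and $S=\sum_jX_j$. After translating the $X_j$ and $T$, we may assume that $0$ is a median of each $X_j$. Let $\lambda=\lceil8\ln(4/\delta)\rceil$, and let $h\ge0$ be the least number with
$$
\sum_jP(|X_j|>h)\le2\lambda .
$$

*Step 1: $P(S\ge T+h)\ge\delta/8$.* This is clear if $h=0$. Otherwise $\sum_jP(|X_j|\ge h)>2\lambda$, and we can choose numbers $\pi_j$ with
$$
0\le\pi_j\le\max\{P(X_j\ge h),\,P(X_j\le-h)\}\le\tfrac12,\qquad\sum_j\pi_j=\lambda .
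$$
Write $X_j=F_j(\omega_j)$, where $F_j$ is the quantile function and the $\omega_j$ are independent and uniform on $(0,1)$. Since $0$ is a median, $\omega_j<\pi_j$ implies $F_j(1-\omega_j)\ge F_j(\omega_j)+h$.

Let $N^-$ count the indices with $\omega_j<\pi_j$, and let $N^+$ count those with $\omega_j>1-\pi_j$. Both have mean $\lambda$. Define
$$
A=\{S\ge T,\ N^-\ge\lambda/2,\ N^+<2\lambda\},\qquad A'=\{S\ge T+h,\ N^+\le2\lambda\}.
$$
Chernoff's bounds give $P(A)\ge\delta-e^{-\lambda/8}-e^{-\lambda/3}\ge\delta/2$. The measure-preserving reflection $\omega_j\mapsto1-\omega_j$ maps $A\cap\{\omega_j<\pi_j\}$ into $A'\cap\{\omega_j>1-\pi_j\}$. Summing over $j$ gives $(\lambda/2)P(A)\le2\lambda P(A')$, so $P(A')\ge\delta/8$.

*Step 2: separating the large summands.* Call $j$ *large* in an outcome if $|X_j|>h$, and put $r=4\lambda$. By Chernoff's bound, more than $r$ indices are large with probability at most $e^{-2\lambda/3}\le\delta/16$.

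Colour the indices independently and uniformly with $r^2$ colours. A given set of at most $r$ indices receives distinct colours with probability at least $1/2$. Call an outcome *regular* if it has at most $r$ large indices and their colours are distinct. By averaging, we can fix a colouring such that
$$
P(S\ge T+h\text{ and the outcome is regular})\ge\delta/32.\tag{7}
$$

*Step 3: rounding the colour sums.* Let $Z_b$ be the sum of the $X_j$ of colour $b$. Let $P_b$ denote probability conditional on this colour having exactly one large index; colours for which this is impossible need no rounding. Put $\eta=\delta/(200r)$. Let $G_b$ consist of the numbers
$$
\max\{t:P_b(Z_b\ge t)\ge\gamma\},\qquad\gamma=(1+1/r)^{-i}\ge\eta,\quad i=0,1,\dots
$$
Then $|G_b|=O(r\ell)$. Let $\tilde Z_b$ be $Z_b$ rounded down to $G_b$, or $-\infty$ if this is impossible. For every $t$,
$$
P_b(\tilde Z_b\ge t)\ge\frac{P_b(Z_b\ge t)}{1+1/r}-\eta .\tag{8}
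$$
Indeed, if the right side is positive, the largest power $\gamma\le P_b(Z_b\ge t)$ is at least $\eta$, and its grid point is at least $t$.

Condition on the outcome being regular and on the set $\Pi$ of colours with a large index. The colour sums remain independent. We apply (8) to the at most $r$ colours in $\Pi$, one at a time, and then average over $\Pi$. By (7), with probability at least $\delta/(32e)-r\eta\ge\delta/200$, the outcome is regular and
$$
\sum_{b\in\Pi}\tilde Z_b+\sum_{b\notin\Pi}Z_b\ge T+h.\tag{9}
$$

*Step 4: rounding the summands.* Let $G$ consist of all the sets $G_b$, the number $0$, and the least value taken by any $X_j$. Then $|G|=O(r^3\ell)=O(\ell^4)$. Let $\varphi$ round down to the set
$$
\{g+ih/n:\ g\in G,\ i\in\mathbb Z,\ |i|\le n^2\},
$$
and put $\tilde S=\sum_j\varphi(X_j)$. A value within distance $nh$ of $G$ loses at most $h/n$. In particular this applies when $j$ is not large, and in that case also $\varphi(X_j)\ge-h$.

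Consider a regular outcome satisfying (9). Take a colour $b\in\Pi$, its large index $j$, and $g=\tilde Z_b$. We have $X_j\ge g-(n-1)h$, and there are two cases.

- If $X_j\le g+nh$, every summand of this colour loses at most $h/n$.
- If $X_j>g+nh$, then $\varphi(X_j)\ge g+nh$, so the rounded summands of this colour add up to at least $g$.

Hence $\tilde S$ is at least the left side of (9) minus $h$. This proves $P(\tilde S\ge T)\ge\delta/200$.

*Step 5: counting the intervals.* Let $w\in\mathbb R^N$, $N=|G|+2$, list the elements of $G$, then $h/n$, then $T$. Every value of $\tilde S-T$ equals $y'w$ for an integer vector $y$ with $\|y\|_1\le3n^3$.

Suppose that the positive values meet at least $2L$ dyadic intervals. Taking every second interval gives vectors $y_1,\dots,y_L$ for which the system
$$
(y_i-2y_{i+1})'v\ge0\quad(i<L),\qquad y_L'v\ge1
$$
is solved by a multiple of $w$. The system then has a solution whose nonzero entries are quotients of subdeterminants, of order at most $N$, of its augmented matrix. The rows of this integer matrix have $1$-norm at most $9n^3$, so this solution satisfies $\|v\|_\infty\le(9n^3)^N$. Thus
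$$
2^{L-1}\le y_1'v\le3n^3(9n^3)^N,
$$
and $L=O(N\log2n)=O(\ell^5)$. ∎

A *shift program* consists of numbers $\psi_j^k\le a_j^kx_j$ and finite sets of states $V_0,\dots,V_n\subset\mathbb R$, with $V_0\subset(-\infty,0]$ and $V_n\subset[T,\infty)$. States in different layers are regarded as distinct. Its *transitions* at step $j$ are the triples $(s,k,s')$ with $s\in V_{j-1}$ and $s'=s+\psi_j^k\in V_j$. Such a transition has weight $p_j^k$, and the weight of a path is the product of the weights of its transitions.

Every path from $V_0$ to $V_n$ satisfies $\sum_ja_j^{k_j}x_j\ge T$. Moreover, a shift program is *reversible*: each state has at most one outgoing and at most one incoming transition for each band. This will allow us to satisfy (2) and (3) together.

**Lemma 3.** *For an absolute constant $C$, there are a number $\nu\in\{1,n\}$ and a shift program such that $|V_j|\le C\nu\ell^6$ for all $j$, and the paths from $V_0$ to $V_n$ have total weight at least $\nu\delta/(C\ell^5)$.*

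*Proof.* By Lemma 2, the event $\{\tilde S\ge T\}$ is covered by $M=O(\ell^5)$ events of the form
$$
\mathcal E=\{T+u\le\tilde S\le T+2u\},\qquad u\ge0 .
$$
Fix one with $P(\mathcal E)\ge P(\tilde S\ge T)/M\ge\delta/(200M)$. Let $\tilde S_j$ be the sum of the first $j$ terms of $\tilde S$, and let $Y_j=\tilde S-\tilde S_j$. Define
$$
g_j(s)=P(T+u\le s+Y_j\le T+2u),\qquad \bar g_j(s)=P(s+Y_j\ge T).
$$
Call a value $s$ of $\tilde S_j$ *good* if
$$
g_j(s)\ge\frac{\bar g_j(s)}{4M}\qquad\text{and}\qquad g_j(s)\ge\frac{P(\mathcal E)}4 .
$$

Let $B_j$ be the event that $j$ is the first index in $\{0,\dots,n\}$ for which $\tilde S_j$ is not good. Since $B_j$ depends only on the first $j$ bands,
$$
\sum_jP(\mathcal E\cap B_j)=\sum_jE\big[1_{B_j}\,g_j(\tilde S_j)\big]
\le\frac{P(\tilde S\ge T)}{4M}+\frac{P(\mathcal E)}4\le\frac{P(\mathcal E)}2 .
$$
The set $\mathcal E'$ of outcomes in $\mathcal E$ whose partial sums are all good therefore has probability at least $P(\mathcal E)/2$.

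If $s$ is good and $s'<s-2u$, then
$$
\bar g_j(s')\le\bar g_j(s)-g_j(s)\le\Big(1-\frac1{4M}\Big)\bar g_j(s).
$$
At every good value, $P(\mathcal E)/4\le\bar g_j\le1$. Proceeding greedily from the largest one, we can thus cover the good values of $\tilde S_j$ by at most
$$
W=1+4M\ln(4/P(\mathcal E))=O(\ell^6)
$$
closed intervals of length $2u$.

If $u=0$, take $\nu=1$, $\psi=\varphi$ and $V_0=\{0\}$. If $u>0$, take $\nu=n$ and
$$
\Delta=\frac u{2n},\qquad\psi_j^k=\Delta\lfloor\varphi_j^k/\Delta\rfloor,\qquad V_0=\{0,-\Delta,\dots,-(n-1)\Delta\}.
$$
In both cases let $V_j$ consist of the numbers $s_0+\sum_{i\le j}\psi_i^{k_i}$, for $s_0\in V_0$ and outcomes in $\mathcal E'$. Each such number lies in $[\tilde S_j-u,\tilde S_j]$. Hence $V_n\subset[T,\infty)$.

If $u=0$, then $|V_j|\le W$. If $u>0$, the elements of $V_j$ are multiples of $\Delta$ in at most $W$ intervals of length $3u$, so $|V_j|\le(6n+1)W$. Finally, each start in $V_0$ and each outcome in $\mathcal E'$ give a different path. The total weight is therefore at least $\nu P(\mathcal E')\ge\nu\delta/(400M)$. ∎

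**Theorem 2.** *There is an absolute rational constant $c_*>0$ such that the following holds for independent histograms and $\rho=c_*\delta/(n\ell^{12})$. Whenever $P(a'x\ge T)\ge\delta$, some $z\in\mathcal U_\rho$ satisfies $z'x\ge T$.*

*Proof.* Take the program of Lemma 3. Let $\hat\alpha(s)$ be the total weight of the paths from $V_0$ to a state $s$, and let $\hat\beta(s)$ be that of the paths from $s$ to $V_n$. By reversibility, each band sequence contributes at most once to either sum. Hence $\hat\alpha(s),\hat\beta(s)\le1$. Let $\Omega$ be the total weight of the paths from $V_0$ to $V_n$.

*Deleting transitions.* Put $\theta=4\rho$. As long as some transition $(s,k,s')$ at some step $j$ has
$$
\hat\alpha(s)\,\tau_j^k\,\hat\beta(s')<\theta,
$$
delete it and recompute $\hat\alpha$, $\hat\beta$ and $\Omega$. The deletion decreases $\Omega$ by
$$
\hat\alpha(s)\,p_j^k\,\hat\beta(s')\le\frac{\theta\,p_j^k}{\max\{\tau_j^k,\theta\}} .
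$$
Treating the two tails in the definition of $\tau_j^k$ separately, we have
$$
\sum_k\frac{p_j^k}{\max\{\tau_j^k,\theta\}}\le2\int_0^1\frac{dy}{\max\{y,\theta\}}
=2\Big(1+\ln\frac1\theta\Big)\le2\ell\Big(14+\ln\frac1{c_*}\Big).
$$
There are at most $C\nu\ell^6$ transitions for each pair $(j,k)$. The total decrease is therefore at most
$$
n\cdot C\nu\ell^6\cdot\theta\cdot2\ell\Big(14+\ln\frac1{c_*}\Big)
=8Cc_*\Big(14+\ln\frac1{c_*}\Big)\frac{\nu\delta}{\ell^5}.
$$
For a sufficiently small absolute $c_*<1/4$, this is less than $\nu\delta/(C\ell^5)$. Hence $\Omega>0$ at the end. Every remaining transition lies on a path from $V_0$ to $V_n$, and we discard the states that lie on no such path.

*Assigning labels.* Let $[y]$ be $y$ rounded down to an integer power of $q$. For $s\in V_j$ put
$$
\alpha(s)=q^{-j}[\hat\alpha(s)],\qquad\beta(s)=q^{-(n-j)}[\hat\beta(s)].
$$
Then $\hat\alpha(s)/\alpha(s)\in[q^j,q^{j+1})$ and $\hat\beta(s)/\beta(s)\in[q^{n-j},q^{n-j+1})$. Since $q^{n+1}\le4$, every remaining transition $(s,k,s')$ at step $j$ satisfies
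$$
\alpha(s)\,\tau_j^k\,\beta(s')\ge\frac{\theta}{q^{n+1}}\ge\rho,\qquad
\frac{\hat\alpha(s)}{\alpha(s)}\le\frac{\hat\alpha(s')}{\alpha(s')},\qquad
\frac{\hat\beta(s')}{\beta(s')}\le\frac{\hat\beta(s)}{\beta(s)}.\tag{10}
$$
Map this transition to the band vertex $(j,k,\alpha(s),\beta(s'))$, which exists by the first inequality. Map $V_0$ to the source and $V_n$ to the sink. Map any other state $s\in V_j$ to $(j,\alpha(s),\beta(s))$. Such a state has an incoming and an outgoing transition, so both its labels belong to $\Lambda$.

*Constructing the flow.* For each transition, send $\hat\alpha(s)p_j^k\hat\beta(s')/\Omega$ units from the image of $s$, through the band vertex, to the image of $s'$. This is the average of the paths from $V_0$ to $V_n$ according to their weights. It is thus a flow of value one, and its vector $z$ satisfies $z'x\ge T$.

A state $s\in V_j$ with $1\le j\le n-1$ contributes $\hat\alpha(s)\hat\beta(s)/\Omega$ to the flow through its link vertex. It has at most one outgoing transition $(s,k,s')$ for band $k$. By (10), its contribution to the left side of (3) is zero or
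$$
\frac{\hat\alpha(s)\,p_{j+1}^k\,\hat\beta(s')}{\Omega\,\beta(s')}\le p_{j+1}^k\,\frac{\hat\alpha(s)\hat\beta(s)}{\Omega\,\beta(s)} .
$$
Summing over the states mapped to the same link vertex proves (3). Each state also has at most one incoming transition per band, so the middle inequality of (10) proves (2) in the same way. Hence $z\in\mathcal U_\rho$. ∎

## 5 Arbitrary Distributions

We now combine the two bounds and remove the assumption of finitely many bands.

**Theorem 3.** *Let $a_1,\dots,a_n$ be independent real random variables and let $0<\delta\le1/2$. There is a nonempty polytope $\mathcal U$ that is a $(\delta,\kappa)$-approximation with*
$$
\kappa=O\big(n\log^{12}(n/\delta)\big),
$$
*and whose robust counterpart is a linear system of size $O(n^5\log^4(n/\delta))$. It is built from $O(n\log(n/\delta))$ quantiles of each coefficient, deterministically and in polynomial time when $\delta$ and these quantiles are given as rationals. For histograms with at most $K$ bands, the size can also be taken to be $O(n^4K\log^3(n/\delta))$.*

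*Proof.* For histograms take $\mathcal U_\rho$, with $\rho$ as in Theorem 2. That theorem, applied to $x=0$ and $T=0$, shows that the set is nonempty. If $P(a'x>t)>\delta$, apply it to the least value $T>t$ of $a'x$. The resulting $z$ violates $z'x\le t$, which proves protection. Theorem 1 gives the other inclusion with $\kappa=4\delta/\rho$, and Proposition 1 gives the size.

In general write $a_j=F_j(\omega_j)$, with quantile functions $F_j$ and independent uniform $\omega_j\in(0,1)$. Put $\eta=\delta/(6n)$. Take as breakpoints the numbers $q^{-i}/2$ and $1-q^{-i}/2$, for $i=0,1,\dots$ up to the first $i$ with $q^{-i}/2\le\eta$. There are $O(n\ell)$ of them. Let $\hat\omega_j$ be the first breakpoint met when moving from $\omega_j$ towards $1/2$. Then $\hat a_j=F_j(\hat\omega_j)$ is a histogram with $O(n\ell)$ bands.

Let $I$ be an initial or final segment of $(0,1)$. If $1/2\notin I$, then
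$$
0\le|I|-P(\hat\omega_j\in I)\le\max\Big\{\eta,\ \frac{P(\hat\omega_j\in I)}n\Big\}\le\frac1{2n}.
$$
If $1/2\in I$, then $|I|\ge1/2$ and this estimate applies to the complement of $I$. In both cases
$$
P(\hat\omega_j\in I)\le q|I|,\qquad|I|\le qP(\hat\omega_j\in I)+\eta .
$$
When all other coefficients are fixed, the event $a'x>t$ is such a segment in $\omega_j$. Replacing the coefficients one at a time therefore gives, for all $(x,t)$,
$$
P(\hat a'x>t)\le e\,P(a'x>t),\qquad P(a'x>t)\le e\big(P(\hat a'x>t)+\delta/6\big).
$$
Consequently a $(\delta/6,\hat\kappa)$-approximation for $\hat a$ is a $(\delta,6e\hat\kappa)$-approximation for $a$. The histogram case completes the proof. ∎

Let $\mathrm{OPT}(\delta)$ be the optimal value of (LPP) when each constraint may fail with probability at most $\delta$. Applying Theorem 3 to each row gives the following.

**Corollary 1.** *Suppose that the coefficients within each row of (LPP) are independent, and let $\kappa$ be as in Theorem 3. There is a robust LP counterpart of size $O(mn^5\log^4(n/\delta))$ whose feasible solutions violate each row with probability at most $\delta$. Its optimal value lies between $\mathrm{OPT}(\delta/\kappa)$ and $\mathrm{OPT}(\delta)$.*

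Different rows may be dependent. Since Theorem 3 compares feasible sets, the statement remains valid if integrality constraints are added to all three problems. Using the level $\delta/m$ protects all rows simultaneously with probability at least $1-\delta$, and changes only the logarithms in the size.

## 6 Comparison with Other Models

Two elementary examples show that a factor of order $n$ is unavoidable, and that CVaR does not attain it. The CVaR approximation accepts $(x,t)$ when the mean of the upper $\delta$-fraction of the distribution of $a'x$ is at most $t$. It contains the Bernstein approximation [12].

**Proposition 2.**

1. *For all $n$ and $\delta\le1/2$, there are independent two-valued coefficients for which every convex $(\delta,\kappa)$-approximation has $\kappa>n/2$.*
2. *For $n=2$ and $\delta\le1/4$, there are independent two-valued coefficients for which every $(\delta,\kappa)$-approximation contained in the CVaR approximation has $\kappa>1/(4\delta)$.*

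*Proof.* For the first claim, let each $a_j$ be $1$ with probability $2\delta/n$ and $0$ otherwise. If $\kappa\le n/2$, the approximation contains $(e_j,0)$ for every unit vector $e_j$. By convexity it contains their average, whose violation probability is $1-(1-2\delta/n)^n\ge1-e^{-2\delta}>\delta$. This is a contradiction.

For the second claim, let $a_1,a_2$ be $1$ with probability $2\delta$ and $0$ otherwise. Take $x=(1,1)$ and $t=1$. The violation probability is $4\delta^2$. On the upper $\delta$-fraction of its distribution, $a'x$ is at least $1$ and sometimes equals $2$. So CVaR rejects this pair, which forces $\delta/\kappa<4\delta^2$. ∎

Nor does it suffice to increase the number of bands in the model of [6].

**Proposition 3.** *Let $n\ge2$, let $\delta<1/2$, and let the $a_j$ be independent standard normal variables. Define $\zeta>0$ by $P(a_1>\zeta)=\delta$. If a multi-band set is a $(\delta,\kappa)$-approximation, even just on $x\ge0$, then*
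$$
\kappa\ge\delta\,(n/2)^{\zeta^2/8}.
$$
*For $\delta\le1/4$ and sufficiently large $n$, this is $n^{\Omega(\log(1/\delta))}$.*

*Proof.* By [7, Lemma 1], for $x\ge0$ a worst case places a fixed number of coefficients at the upper end of each band. These numbers do not depend on $x$, and they add up to $n$. The worst-case left side can thus be written as
$$
\Phi(x)=\max_\sigma\sum_jD_j(\sigma(j))\,x_j ,
$$
where $\sigma$ ranges over the permutations of $\{1,\dots,n\}$ and each $D_j$ is nonincreasing. If $\zeta'$ is the upper $(\delta/\kappa)$-quantile of $a_1$, the hypothesis says that $\zeta\|x\|_2\le\Phi(x)\le\zeta'\|x\|_2$ for $x\ge0$.

For $i=1,\dots,\lfloor n/2\rfloor$, choose an index $j_i$ that maximizes $D_j(i)$ among those not yet chosen, and put $w_i=\max\{D_{j_i}(i),0\}$. Taking $x_{j_i}=w_i$ and all other entries zero shows that $\|w\|_2\le\zeta'$.

Every unchosen index $j$ satisfies $D_j(i)\le w_i$. Evaluating $\Phi$ at the indicator vector of $r\le\lfloor n/2\rfloor$ unchosen indices therefore gives $w_1+\dots+w_r\ge\zeta\sqrt r$. The numbers $\gamma_i=\sqrt i-\sqrt{i-1}\ge1/(2\sqrt i)$ are decreasing, so summation by parts yields $w'\gamma\ge\zeta\|\gamma\|_2^2$. Hence
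$$
\zeta'\ge\|w\|_2\ge\zeta\|\gamma\|_2\ge\frac\zeta2\sqrt{\ln(n/2)} .
$$
The bound follows from $\delta/\kappa\le e^{-\zeta'^2/2}$. The last assertion follows from $\zeta^2=\Theta(\log(1/\delta))$ for $\delta\le1/4$. ∎

## 7 Conclusions and Future Work

For independent coefficients with arbitrary known distributions, we constructed a robust LP counterpart of size polynomial in $n$ and $\log(1/\delta)$. Its loss in risk is within a polylogarithmic factor of the best that convex sets can guarantee. Thus bands and flows do suffice for the modelling aim of [6], provided that the bounds on band counts are replaced by bounds on forward and backward likelihood ratios.

The result is a complexity statement. Its exponents and constants are too large for direct use, and we report no computational experiments. It remains open whether the factor $\log^{12}(n/\delta)$ can be removed, whether the size can be made nearly linear in $n$, and which forms of dependence within a row admit the same guarantee.
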